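# A Short Consistency Proof for NUQ-based Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the consistency theorem of Kotelevskii et al. for abstention based on Nonparametric Uncertainty Quantification (NUQ). We regard rejection as one more class and clear the denominator of the Nadaraya–Watson estimate. The procedure then selects the largest of finitely many scores, and one mean and one variance computation show that all the scores converge. The argument needs no concentration inequality, no analysis of a random ratio, and no cases according to the price of rejection. The same scores also give a sharper version of the accompanying finite-sample bound, in which one constant has to be corrected.

## 1 Introduction

When mistakes are costly, a classifier should be able to decline an input. It may have two reasons to do so: the classes overlap there, or the training set has few points nearby. The NUQ method of Kotelevskii et al. [1] accounts for both. It adds a confidence term to a kernel estimate of the Bayes risk and abstains if the sum exceeds the price of rejection. The main theoretical result of that paper [1, Theorem 4.1] says that this rule is consistent at every point of positive covariate density.

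The original proof passes through a finite-sample bound [1, Theorem D.4]. It derives Bernstein-type tails for the Nadaraya–Watson ratio and integrates them. It then treats wrong acceptance and wrong rejection separately, with a further concentration bound to keep the estimated density away from zero.

All these steps can be avoided. A comparison between actions is unchanged when we multiply it by the estimated density, and this multiplication removes the random denominator from the confidence term as well as from the class probabilities.

Our **contributions** are as follows.

1. We prove the consistency theorem from first principles, under the original assumptions and for any number of classes (Section 3). The convergence is uniform in the price of rejection.
2. We recover and sharpen the finite-sample bound with one application of Bernstein's inequality (Supplementary Material (SM), Section A). The consistency proof does not use this part.
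3. We show by an example that the bias constant printed in [1, Theorem D.4] needs a correction (SM, Section A.2). The consistency theorem is unaffected.

## 2 Nonparametric Classification with Abstention

### 2.1 Pointwise Risk

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^N$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,C\}$. Let $p$ be the density of $X$, and let $\eta_c(\cdot)=\mathbb P(Y=c\mid X=\cdot)$. We fix a point $\mathbf x$ and write $\eta_c$ for $\eta_c(\mathbf x)$.

In Chow's model [2], predicting class $c$ has risk $1-\eta_c$, and rejecting has risk $\lambda\in(0,1)$. The smallest possible risk is therefore

$$
\mathcal R^*_\lambda(\mathbf x)=\min\{\mathcal R^*(\mathbf x),\lambda\},\qquad\text{where }\ \mathcal R^*(\mathbf x)=1-\max_c\eta_c .
$$

### 2.2 The NUQ Rule

For a kernel $K$ and a bandwidth $h>0$, put $K_i=K((X_i-\mathbf x)/h)$ and

$$
\hat p=\frac{\sum_iK_i}{Nh^d},\qquad
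\hat\eta_c=\frac{\sum_iK_i\mathbf 1\{Y_i=c\}}{\sum_iK_i},\qquad
\hat\tau=\|K\|_2\max_c\sqrt{\frac{\hat\eta_c(1-\hat\eta_c)}{Nh^d\,\hat p}} .
$$

Given $z\ge0$, the rule predicts a class maximizing $\hat\eta_c$ if $\hat p>0$ and

$$
1-\max_c\hat\eta_c+z\hat\tau\le\lambda. \tag{1}
$$

Otherwise it rejects. We denote its risk given $\mathcal D$ by $\hat{\mathcal R}_\lambda(\mathbf x)$.

The binary rule of [1, Section 4] uses the normal quantile $z=z_{1-\beta}$, and the multiclass rule [1, Algorithm 2] uses $z=z_{1-\beta/C}$. Both are positive for $0<\beta<1/2$, so an arbitrary $z\ge0$ covers both rules.

### 2.3 Assumptions

The kernel is a probability density, as is implicit in the proof in [1]. The remaining conditions are Assumptions D.1–D.3 of that paper.

**Assumption 2.1.** Each function $\eta_c(\cdot)$ has a Hessian of spectral norm at most $M_\eta$.

**Assumption 2.2.** The density satisfies $\|\nabla p\|\le L_d$ and $\|\nabla^2p\|\le M_d$ everywhere.

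**Assumption 2.3.** The kernel satisfies $\int\mathbf tK(\mathbf t)\,d\mathbf t=0$, and the following quantities are finite:

$$
K_\infty=\sup K,\qquad \mu=\int\|\mathbf t\|^2K(\mathbf t)\,d\mathbf t,\qquad \|K\|_2^2,\qquad \int\|\mathbf t\|K^2(\mathbf t)\,d\mathbf t .
$$

## 3 Consistency of the NUQ Rule

**Theorem 3.1** ([1, Theorem 4.1]). *Let Assumptions 2.1–2.3 hold, let $p(\mathbf x)>0$, and fix $z\ge0$. If $h\to0$ and $Nh^d\to\infty$ as $N\to\infty$, then*

$$
\mathbb E_{\mathcal D}\hat{\mathcal R}_\lambda(\mathbf x)-\mathcal R^*_\lambda(\mathbf x)\longrightarrow0 .
$$

*Proof.* Put $n=Nh^dp(\mathbf x)$ and define

$$
w_c=\frac1n\sum_{i=1}^NK_i\mathbf 1\{Y_i=c\},\qquad w=\sum_{c=1}^Cw_c .
$$

Regard rejection as class $0$, with

$$
\eta_0=1-\lambda,\qquad w_0=(1-\lambda+z\hat\tau)\,w,
$$

where $w_0=0$ if $w=0$. Every action $a\in\{0,\dots,C\}$ now has risk $1-\eta_a$. Let $a^*$ maximize $\eta_a$.

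**The rule selects the largest score.** For $w>0$ we have $\hat\eta_c=w_c/w$, so (1) reads $\max_{c\ge1}w_c\ge w_0$. For $w=0$ all the scores vanish. Hence the chosen action $\hat a$ always maximizes $w_a$, and

$$
0\le\hat{\mathcal R}_\lambda(\mathbf x)-\mathcal R^*_\lambda(\mathbf x)
=\eta_{a^*}-\eta_{\hat a}
\le(\eta_{a^*}-w_{a^*})+(w_{\hat a}-\eta_{\hat a})
\le\sum_{a=0}^C|w_a-\eta_a|. \tag{2}
$$

**Every score converges in $L^1$.** For $c\ge1$,

$$
\mathbb Ew_c=\frac1{p(\mathbf x)}\int K(\mathbf t)\,p(\mathbf x+h\mathbf t)\,\eta_c(\mathbf x+h\mathbf t)\,d\mathbf t\to\eta_c,
\qquad
\operatorname{Var}w_c\le\frac{K_\infty}{n}\,\mathbb Ew_c\to0 . \tag{3}
$$

The first limit is dominated convergence: for $h\le1$ the integrand is at most the integrable function $K(\mathbf t)(p(\mathbf x)+L_d\|\mathbf t\|)$. The variance bound uses independence and $K_i^2\le K_\infty K_i$. Thus $w_c\to\eta_c$ in $L^1$, and summing over $c$ gives $w\to1$ in $L^1$.

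Finally, $\hat\eta_c(1-\hat\eta_c)\le1/4$ and $Nh^d\hat p=nw$. With $\theta=z\|K\|_2/(2\sqrt n)$, this gives

$$
0\le w_0-(1-\lambda)w\le\theta\sqrt w\le\frac\theta2(1+w). \tag{4}
$$

Since $\theta\to0$, also $w_0\to\eta_0$ in $L^1$. Taking expectations in (2) finishes the proof. ∎

The convergence is uniform in $\lambda$, because (4) gives $|w_0-\eta_0|\le|w-1|+\theta(1+w)/2$. The proof also allows $z$ to grow with $N$, provided $z=o(\sqrt{Nh^d})$. The smoothness assumptions enter only through the first limit in (3), so the same proof works whenever $K$ and $p$ are bounded and $p$ and all $\eta_c(\cdot)$ are continuous at $\mathbf x$.

## 4 Related Work

Chow [2] found the optimal rule for the risk used here, and Herbei and Wegkamp [3] analyzed its plug-in versions. The NUQ rule and Theorem 3.1 are due to Kotelevskii et al. [1]. Noskov, Fishkov and Panov [4] developed the testing approach for regression, with proofs based on concentration of the kernel estimates and of their denominator. Murali, Rojas and Baumann [5] recently obtained confidence bounds for the Nadaraya–Watson classifier.

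The ingredients of our argument are known. Comparing estimated class densities rather than their ratios is classical; see Van Ryzin [6] and [7, Section 2.5]. Inequality (2) is the usual plug-in inequality for such comparisons. Treating rejection as an additional label is standard in work on surrogate losses [8, 9], and the computation (3) goes back to Parzen [10]. The proof of [1, Lemma D.5] also clears the denominator, inside a tail event for $\hat\eta_c$. Our step is to clear it in the decision rule itself, where (4) bounds the confidence term by an affine function of the kernel sum.

Another proof can be assembled from standard tools, in the spirit of the pointwise consistency results for kernel regression [11, 12]. It starts from (3), shows that $\hat p$ is bounded away from zero with probability tending to one, and deduces that $\hat\eta_c\to\eta_c$ and $\hat\tau\to0$ in probability. It then extends the plug-in bound of [3] to a random threshold and returns to expectations by bounded convergence. Our proof shares the first computation and replaces everything after it by the deterministic inequalities (2) and (4).

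Exponential rates for plug-in classifiers away from the decision boundary were studied by Audibert and Tsybakov [13]. The bound in SM, Section A is a pointwise instance of that phenomenon.

## 5 Conclusions

After multiplication by the estimated density, the NUQ rule is an ordinary classifier with $C+1$ scores. Its consistency follows from the mean and variance of a kernel sum. Like the theory in [1], our results concern full kernel sums and a deterministic bandwidth. They do not cover the nearest-neighbor and Gaussian mixture variants used in the experiments of that paper.

---

# Supplementary Material

## A Finite-Sample Bound for the Excess Risk

We keep the notation of Section 3. The only outside result we need is Bernstein's inequality [14, Section 2.7]: if $\xi_1,\dots,\xi_N$ are independent, $|\xi_i|\le B$ and $\sum_i\mathbb E\xi_i^2\le v$, then for $t>0$,

$$
\mathbb P\Big(\sum_i(\xi_i-\mathbb E\xi_i)\ge t\Big)\le\exp\Big(-\frac{t^2}{2(v+Bt/3)}\Big).
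$$

Define

$$
\kappa=\frac{\mu}{p(\mathbf x)}\Big(M_d+M_\eta\,p(\mathbf x)+2L_d\sqrt{M_\eta}\Big),\qquad b=h^2\kappa,
$$

$$
V=\|K\|_2^2+\frac{hL_d}{p(\mathbf x)}\int\|\mathbf t\|K^2(\mathbf t)\,d\mathbf t,\qquad
\sigma=\sqrt{\frac{V+K_\infty/3}{n}},
$$

and the nonincreasing function

$$
Q(t)=\exp\Big(-\frac{nt^2}{2(V+K_\infty t/3)}\Big)\ \text{ for }t>0,\qquad Q(t)=1\ \text{ for }t\le0 .
$$

For each action, put $\Delta_a=\eta_{a^*}-\eta_a\in[0,1]$ and $\theta_a=\theta\,\mathbf 1\{a=0\}$.

**Theorem A.1.** *Let Assumptions 2.1–2.3 hold and let $p(\mathbf x)>0$. For all $N\ge1$, $h>0$ and $z\ge0$,*

$$
\mathbb E_{\mathcal D}\hat{\mathcal R}_\lambda(\mathbf x)-\mathcal R^*_\lambda(\mathbf x)
\le\sum_{a=0}^C\Delta_a\,Q(\Delta_a-b-\theta_a)
\le C(b+\sigma)+\theta. \tag{5}
$$

For a fixed distribution and fixed $\lambda$, the first bound decays exponentially in $Nh^d$ in the regime of Theorem 3.1. For $h=N^{-1/(d+4)}$, the second bound is $O(N^{-2/(d+4)})$ uniformly in $\lambda$.

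*Proof.* The left-hand side equals $\sum_a\Delta_a\mathbb P(\hat a=a)$. Fix $a$ and put $t=\Delta_a-b-\theta_a$. We claim that $\mathbb P(\hat a=a)\le Q(t)$. We may assume $t>0$, so that $a\ne a^*$. Set

$$
T=\begin{cases}
w_a-w_{a^*}, & a\ne0,\ a^*\ne0,\\
w_a-(1-\lambda)w, & a^*=0,\\
(1-\lambda+\theta/2)\,w-w_{a^*}, & a=0.
\end{cases}
$$

By (4), $w_a-w_{a^*}\le T+\theta_a/2$. Hence $\hat a=a$ implies $T\ge-\theta_a/2$.

In the last case $\theta<\Delta_0\le\lambda$. So in every case $T$ is a difference of two of the variables $w_1,\dots,w_C,w$, each with a coefficient in $[0,1]$. Substituting $\eta_c$ for $w_c$ and $1$ for $w$ turns $T$ into $-\Delta_a+\theta_a/2$. Lemma A.2 below then gives $\mathbb ET\le-\Delta_a+\theta_a/2+b$. Therefore $\hat a=a$ implies $T-\mathbb ET\ge t$.

Moreover, $T=\sum_i\xi_i$ with independent summands satisfying $|\xi_i|\le K_i/n\le K_\infty/n$, and

$$
\sum_i\mathbb E\xi_i^2\le\frac{Nh^d}{n^2}\int K^2(\mathbf t)\,p(\mathbf x+h\mathbf t)\,d\mathbf t\le\frac Vn .
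$$

Bernstein's inequality proves the claim, and with it the first bound.

For $0<t\le1$ we have $tQ(t)\le te^{-t^2/(2\sigma^2)}\le\sigma$. Thus, for either sign of $t$,

$$
\Delta_aQ(t)=(b+\theta_a+t)\,Q(t)\le b+\theta_a+\sigma. \tag{6}
$$

Summing over the $C$ actions other than $a^*$ gives the second bound. ∎

**Lemma A.2.** *Under the same assumptions, $|\mathbb Ew-1|\le b/2$, and $|\mathbb Ew_c-\eta_c|\le b/2$ for every $c\ge1$.*

*Proof.* Let $f$ be one of the functions $\eta_c(\cdot)$ or the constant $1$. We first recall Landau's argument for the bound $\|\nabla f\|\le\sqrt{M_\eta}$. Since $0\le f\le1$, Taylor's formula gives, for any point $\mathbf y$, unit vector $\mathbf e$ and $s>0$,

$$
1\ge f(\mathbf y+s\mathbf e)-f(\mathbf y-s\mathbf e)\ge2s\langle\nabla f(\mathbf y),\mathbf e\rangle-M_\eta s^2 .
$$

Hence $\|\nabla f(\mathbf y)\|\le\inf_{s>0}(1/s+M_\eta s)/2=\sqrt{M_\eta}$.

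Now write $\delta g=g(\mathbf x+h\mathbf t)-g(\mathbf x)$. By the integral formula in (3), the bias in question is $p(\mathbf x)^{-1}\int K\,\delta(pf)\,d\mathbf t$, where

$$
\delta(pf)=f(\mathbf x)\,\delta p+p(\mathbf x)\,\delta f+\delta p\,\delta f .
$$

The linear parts of $\delta p$ and $\delta f$ integrate to zero against $K$. The integrals of the three terms are therefore bounded in absolute value by $h^2\mu M_d/2$, $\;h^2\mu\,p(\mathbf x)M_\eta/2$ and $h^2\mu L_d\sqrt{M_\eta}$. These add up to $p(\mathbf x)\,b/2$. ∎

### A.1 Comparison with the Original Bound

Put $\Delta=|\lambda-\mathcal R^*(\mathbf x)|$. Let $q$ be defined like $Q$, with $(1+\Delta)^2V$ in place of $V$. For a bias constant $\kappa_\Delta$, let

$$
R=2h^2\kappa_\Delta+2\sqrt{\pi(12V+K_\infty)/n}.
$$

**Corollary A.3.** *Under the assumptions of Theorem A.1, for any $\kappa_\Delta\ge\kappa$,*

$$
\mathbb E_{\mathcal D}\hat{\mathcal R}_\lambda(\mathbf x)-\mathcal R^*_\lambda(\mathbf x)\le
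\begin{cases}
C\min\{R,\ q(\Delta-h^2\kappa_\Delta)\}, & \lambda<\mathcal R^*(\mathbf x),\\[2pt]
CR+q(\Delta-h^2\kappa_\Delta-\sqrt2\,\theta), & \lambda\ge\mathcal R^*(\mathbf x).
\end{cases}
$$

*Proof.* We have $Q\le q$ and $b\le h^2\kappa_\Delta$. By (6), each summand with $a\ge1$ in (5) is at most $b+\sigma\le R$.

If $\lambda<\mathcal R^*(\mathbf x)$, then $\Delta_0=0$ and $\Delta_a\ge\Delta$ for $a\ge1$, so each of these summands is also at most $q(\Delta-h^2\kappa_\Delta)$. Otherwise $\Delta_0=\Delta$, and the summand with $a=0$ is at most $q(\Delta-h^2\kappa_\Delta-\sqrt2\,\theta)$. ∎

The two bounds of [1, Theorem D.4] consist of these same terms, with equal or larger coefficients, and of further nonnegative terms. Here we correct evident misprints in its second part: that part concerns the excess of $\mathcal R_\lambda$ when $\mathcal R^*(\mathbf x)\le\lambda$, and $Nh^2$ stands for $Nh^d$. The bias constant printed there is

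$$
\kappa_{\rm pr}=\frac{\mu}{p(\mathbf x)}\Big(M_d+2dM_\eta L_d+2dL_d\sqrt{M_\eta}\Big).
$$

Its derivation uses the inequality $p\le2dL_d$. Whenever this inequality holds at $\mathbf x$, we have $\kappa_{\rm pr}\ge\kappa$, and Corollary A.3 gives the original bounds with the original constant. In general it gives them with $\max\{\kappa_{\rm pr},\kappa\}$.

### A.2 Toy Example for the Bias Constant

The inequality $p\le2dL_d$ fails for widely spread densities, and the printed bound can fail with it. Take

$$
d=1,\quad C=2,\quad \mathbf x=0,\quad h=1,\quad \lambda=0.45,\quad X\sim\mathcal N(0,10^4),\quad \eta_1(y)=\frac{3-\cos y}{4},
$$

and let $K$ be the standard normal density. Then $\mathcal R^*(0)=1/2$ and $\Delta=0.05$. The assumptions hold with $M_\eta=1/4$, $L_d=10^{-2}p(0)$ and $M_d=10^{-4}p(0)$. This gives $h^2\kappa_{\rm pr}=0.0151<\Delta$, so the printed bound tends to zero as $N\to\infty$.

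By the law of large numbers, almost surely $\hat\tau\to0$ and

$$
\hat\eta_1\to\frac{\int K(y)p(y)\eta_1(y)\,dy}{\int K(y)p(y)\,dy}=\frac{3-e^{-v/2}}4>0.55,\qquad v=\frac{10^4}{1+10^4}.
$$

The rule therefore eventually accepts, and its expected excess risk tends to $0.05$. So the printed constant cannot be kept in general.
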